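# Square-root acceleration by gradient filtering in the identification of lightly damped systems

Claude

*Autonomous unpublished manuscript*

Two constant-stepsize gradient algorithms, each using one sample per step, are compared on an ARX system of fixed order. The input and the noise are white and have all moments. Some poles tend, at comparable speeds, to distinct points of the unit circle, and the condition number $\kappa$ of the regressor covariance tends to infinity. With heavy ball filtering and an explicit tuning, the estimation error is small in probability from step $\kappa^{1/2+\delta}$ on, for any given $\delta>0$. The almost sure rate of forgetting the initial error is also found. Without filtering, every stepsize needs at least order $\kappa$ steps. In the Gaussian case, if the samples are replaced by independent ones with the same distribution, every tuning of the filtered algorithm needs at least order $\kappa/\log\kappa$ steps. The acceleration is thus caused by the dependence of the data.

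## 1. Introduction

Consider the estimation of $\hat\theta$ from observations $y(k)=\hat\theta^T\psi(k)+e(k)$, where $\psi(k)$ consists of past outputs and inputs of a dynamic system. The algorithm with no filtering (LMS) is

$$(*)\qquad \theta(k+1)=\theta(k)+\tau\,\psi(k)\big(y(k)-\psi^T(k)\theta(k)\big).$$

The algorithm with filtering is

$$(**)\qquad \begin{cases}d(k+1)=(1-p)\,d(k)+p\,\psi(k)\big(y(k)-\psi^T(k)\theta(k)\big),\quad d(0)=0,\\ \theta(k+1)=\theta(k)+\tau\, d(k+1),\end{cases}$$

where $\tau>0$ and $0<p\le1$. For $p=1$ it reduces to (\*).

Gondzio [11] studied such a pair of algorithms, with $p=\alpha\tau$, by the ordinary differential equation (ODE) method of Ljung [16]. His simulations suggested that filtering can speed up identification, and he left open how to choose $\alpha$ in advance. The system in his example has a pole at about $0.994$. We shall show that poles near the unit circle allow filtering to change the order of magnitude of the identification time. We use the freshly filtered direction $d(k+1)$, as in Polyak's heavy ball method [18], whereas [11] uses $d(k)$. This difference matters (see the remark in section 3.3).

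Let $G=E\psi(k)\psi^T(k)$ and $\kappa=\lambda_{\max}(G)/\lambda_{\min}(G)$. With exact gradients, optimal filtering reduces the convergence time from order $\kappa$ to order $\sqrt\kappa$ [18]. For sampled gradients the known results are mostly negative.

- With small steps and a fixed filter, (\*\*) behaves like (\*) [20]. There are independent data on which no tuning of (\*\*) improves the order of convergence [14].
- Acceleration has been obtained with large batches [5] (see also [17]), with a small variance of the sampled curvature [15], or with a different recursion [12].
- For dependent data, stability of a normalized version of (\*\*) is proved in [13] when $1-p$ is at most of the order of the stepsize. In [3] and [6] dependence costs a factor of the mixing time.

For the systems described in section 3.1 we shall prove that (\*\*) identifies the parameters in $\kappa^{1/2+\delta}$ steps (Theorem 2), while (\*) needs order $\kappa$ steps (Theorem 3). In the Gaussian case the gain disappears, up to a logarithm, when the samples are made independent (Theorem 4).

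Here the sampled curvature $\psi\psi^T$ has rank one and fluctuates by as much as its mean. The mixing time is of order $\kappa$, so identification is completed long before the data have mixed. To our knowledge, acceleration of (\*\*) has not been proved under such conditions before.

Section 2 develops the tool that takes the place of the ODE. It is applied in section 3, and section 4 treats independent samples. The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such constants.

## 2. Adiabatic invariant method

The error of (\*\*) moves like a damped oscillator with stiffness $\psi\psi^T$. The large part of $\psi$ is nearly a sum of sinusoids with slowly wandering amplitudes. We construct a norm that this motion almost preserves. The underlying ideas, normal forms and the adiabatic invariance of action, are classical in mechanics [2].

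Let $z_1,\dots,z_r$ be distinct numbers of modulus one, forming a set closed under conjugation. Let $f_1,\dots,f_r\in\mathbb C^N$ be linearly independent unit vectors, with conjugate vectors assigned to conjugate numbers. Let $\mathcal E$ be the space of real vectors $Y=\sum_jY_jf_j$, and put

$$RY=\sum_j z_jY_jf_j,\qquad D_Y=\sum_j|Y_j|^2f_jf_j^*.$$

Let $\Lambda$ be a symmetric matrix that vanishes on $\mathcal E$ and is positive definite on $\mathcal E^\perp$.

For $\eta>0$ and a symmetric matrix $B$ define a symplectic map of $s=(x,v)\in\mathbb R^{2N}$ by

$$S(B)s=(x+\eta v',\,v'),\qquad v'=v-\eta Bx .$$

Put

$$S_Y=S(YY^T+\Lambda),\qquad M=\eta^{-1/3},\qquad m=m(Y)=M+\min_j|Y_j| .$$

Let $A_Y$ equal $(D_Y+M^2I)^{1/2}$ on $\mathcal E$ and $I$ on $\mathcal E^\perp$.

**THEOREM 1.** *Fix $a\in(0,2/3)$. For small $\eta$ there are inner products $\langle\cdot,\cdot\rangle_Y$ on $\mathbb R^{2N}$, indexed by the ball $|Y|\le\eta^{a-1}$ of $\mathcal E$, with the following properties whenever the indices lie in that ball.*

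1° $\|s\|_Y^2\asymp x^TA_Yx+v^TA_Y^{-1}v$.

2° $\|S_Ys\|_{RY}^2=\big(1+O(1/(Mm))\big)\|s\|_Y^2$.

3° *If $\zeta\in\mathcal E$ and $t=|\zeta|/m\le c$, then $\|s\|^2_{Y+\zeta}=(1+O(t))\|s\|_Y^2$ and*

$$\|s\|^2_{Y+\zeta}\le(1+Ct^2)\|s\|_Y^2+Q_Y(\zeta,s),$$

*where $Q_Y$ is linear in $\zeta$, quadratic in $s$, and $|Q_Y(\zeta,s)|\le Ct\|s\|_Y^2$.*

*The constants are uniform when $a$ and the $z_j$ are fixed, the $f_j$ remain uniformly independent, and $\Lambda\asymp I$ on $\mathcal E^\perp$.*

For $(x,v)\in\mathcal E^2$ put $q_j=Y_jf_j^Tx$. Then $Y^Tx=\sum q_j$ and $|q|^2=x^TD_Yx$. Let $\mathcal P_i$ be the space of real-valued quadratic forms in $(q,v)$ whose coefficients are homogeneous polynomials of degree $i$ in $Y_1,\dots,Y_r$. The following lemma is proved in the appendix.

**LEMMA 1.** *For every $K$ there are $P_i\in\mathcal P_i$ with uniformly bounded coefficients such that*

$$H_Y=|v|^2+|q|^2+\sum_{i=1}^{K-1}\eta^iP_i$$

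*satisfies $|H_{RY}\circ S_Y-H_Y|\le C(\eta|Y|)^K(|v|^2+|q|^2)$ on $\mathcal E^2$, provided $\eta|Y|\le1$.*

**Proof of Theorem 1.** The map $S_Y$ acts separately on $\mathcal E^2$ and $(\mathcal E^\perp)^2$, and we declare these spaces orthogonal. On the second one we use $x^T\Lambda x+|v|^2$. This form does not depend on $Y$, and one step changes it by a factor $1+O(\eta^2)$. Since $\eta M\le\eta m\le1$, this suffices.

On $\mathcal E^2$ take $K\ge2/a$ and put $\mathcal H_Y=H_Y+M^2|x|^2$. Then

$$\mathcal H_Y\asymp x^TA_Y^2x+|v|^2,\qquad |x|^2\le C\mathcal H_Y/m^2. \tag{1}$$

We have $|v'|^2\le C\mathcal H_Y$, so one step changes $M^2|x|^2$ by at most $C\eta M^2\mathcal H_Y/m$. As $\eta M^2=1/M$, Lemma 1 gives

$$\mathcal H_{RY}\circ S_Y=\big(1+O(1/(Mm))\big)\mathcal H_Y. \tag{2}$$

A derivative with respect to $Y$ either replaces a factor $q_j$ by $O(|x|)$, or acts on a coefficient and produces a factor $O(\eta)=O(1/m)$. Hence, by (1),

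$$|\partial_Y^i\mathcal H_Y|\le Cm^{-i}\mathcal H_Y,\qquad i=1,2. \tag{3}$$

We now pass from energy to action. The geometric mean of positive definite matrices is

$$X\#X'=X^{1/2}(X^{-1/2}X'X^{-1/2})^{1/2}X^{1/2}.$$

It is monotone, jointly concave and jointly homogeneous of degree one, and it commutes with congruences [4, Chapter 4]. With $\mathsf J$ the standard symplectic matrix, put

$$\mathcal I(\mathcal H)=\mathcal H\,\#\,(\mathsf J\mathcal H^{-1}\mathsf J^T),\qquad \|s\|_Y^2=s^T\mathcal I(\mathcal H_Y)s .$$

Then:

- $\mathcal I(\operatorname{diag}(A^2,I))=\operatorname{diag}(A,A^{-1})$;
- $\mathcal I(S^T\mathcal HS)=S^T\mathcal I(\mathcal H)S$ for symplectic $S$;
- $e^{-t}\mathcal H\le\mathcal H'\le e^t\mathcal H$ implies the same inequalities for $\mathcal I(\mathcal H)$ and $\mathcal I(\mathcal H')$.

So (1), (2) and (3) give 1°, 2° and the first part of 3°.

By (3), replacing $Y$ by $Y+\zeta$ changes each argument of the geometric mean by a term linear in $\zeta$, of relative size $O(t)$, plus a remainder of relative size $O(t^2)$. By concavity, the mean is bounded above by its linearization. Its derivative at $(X,X')$ preserves order and sends $(X,X')$ to $X\#X'$. It therefore preserves both relative bounds, which proves the rest of 3°. ■

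We record some consequences of 1°. For every matrix $B$,

$$|x|\le C\|s\|_Y,\qquad \|(0,Bx)\|_Y\le C\,\|A_Y^{-1/2}BA_Y^{-1/2}\|\,\|s\|_Y. \tag{4}$$

Moreover $A_Y\ge I$ and $YY^T\le rA_Y^2$, so

$$|A_Y^{-1/2}Y|^2\le C(M+|Y|),\qquad |A_Y^{-1/2}\zeta|^2\le|\zeta|^2/M\quad(\zeta\in\mathcal E). \tag{5}$$

## 3. Analysis of the algorithms

### 3.1. The problem formulation

The system is

$$y(k)=\hat\theta^T\psi(k)+e(k),\qquad \psi(k)=\big(-y(k-1),\dots,-y(k-n),u(k-1),\dots,u(k-l)\big)^T,$$

observed in its stationary regime. The dimension $N=n+l$ is fixed, and $l=0$ is allowed. The parameters depend on a number $\varepsilon\downarrow0$, as in the theory of nearly nonstationary autoregressions [8]. We assume the following.

**A1:** The pairs $(u(k),e(k))$ are independent and identically distributed. Their law does not depend on $\varepsilon$ and has mean zero, a nonsingular covariance and finite moments of all orders.

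**A2:** $\hat\theta=\hat\theta_0+O(\varepsilon)$. The system with parameters $\hat\theta_0$ has simple poles $z_1,\dots,z_r$ on the unit circle, where $1\le r<N$. Its other poles lie inside the circle.

**A3:** The poles $\rho_j$ that tend to $z_j$ satisfy $|\rho_j|\le1-c\varepsilon$.

Real and complex poles are allowed, with no arithmetic condition on their frequencies. Constants may depend on the family of systems, but not on $\varepsilon$ or $k$. Let $\mathcal F_k$ be generated by the pairs $(u(i),e(i))$, $i<k$.

**LEMMA 2.** *For small $\varepsilon$ there are uniformly independent vectors $f_j$ as in section 2 and a decomposition $\psi(k)=Y(k)+\xi(k)$, with $Y(k)\in\mathcal E$, such that*

$$Y_j(k+1)=\rho_jY_j(k)+\zeta_j(k),\qquad \xi(k+1)=F'\xi(k)+w'(k).$$

*Here $\zeta_j(k)$ and $w'(k)$ are linear in $(u(k),e(k))$ with bounded coefficients, $\rho_j=z_j+O(\varepsilon)$, and $\|F'^{\,i}\|\le Ce^{-ci}$. Further:*

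1° *every moment of $\xi(k)$ and of $\sqrt\varepsilon\,Y(k)$ is bounded uniformly in $\varepsilon$;*

2° *$P(|Y_j(k)|\le t)\le Ct\sqrt\varepsilon$ for $t\ge1$, and $\liminf_{\varepsilon\to0}P(\sqrt\varepsilon|Y(k)|\le t)>0$ for each $t>0$;*

3° *$\lambda_{\min}(G)\asymp1$ and $\kappa\asymp\lambda_{\max}(G)\asymp1/\varepsilon$.*

**Proof.** We have $\psi(k+1)=F\psi(k)+w(k)$, where $w(k)$ is linear in $(u(k),e(k))$ and the nonzero eigenvalues of $F$ are poles of the system. Let $f_j$ be eigenvectors for the $\rho_j$, and apply the spectral projections of $F$. These converge as $\varepsilon\to0$, because the $z_j$ are simple. This gives the decomposition, and Rosenthal's inequality gives 1°.

Given $\mathcal F_k$, the next $N$ inputs and outputs are a unit triangular affine function of the next $N$ pairs $(u,e)$. So the conditional covariance of $\psi(k+N)$ is at least $cI$. Consequently $G\ge cI$, $E|\zeta_j|^2\ge c$ and $E|Y_j|^2\asymp1/\varepsilon$. Since $\mathcal E^\perp\ne0$, 3° follows.

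The first bound in 2° is the Berry–Esseen inequality for whichever of $\operatorname{Re}Y_j$, $\operatorname{Im}Y_j$ has the larger variance. The second holds because every limit law of $\sqrt\varepsilon\,Y(k)$ is centred Gaussian. ■

We measure accuracy by

$$J(k)=\sup_{|\theta(0)-\hat\theta|\le1}E\min\{1,|\theta(k)-\hat\theta|^2\}.$$

Thus $J(k)\to0$ means convergence in probability, uniformly in the starting point.

### 3.2. Error equations of the algorithms

Put $x_k=\theta(k)-\hat\theta$, $x_{-1}=x_0$, $\beta=1-p$ and $h=p\tau$. Algorithm (\*\*) reads

$$x_{k+1}-x_k=\beta(x_k-x_{k-1})+h\psi(k)\big(e(k)-\psi^T(k)x_k\big). \tag{6}$$

For $p<1$ define

$$\gamma=\sqrt\beta,\qquad \eta=\sqrt{h/\gamma},\qquad \mu=(1-\gamma)^2/h,\qquad v_k=(x_k-\gamma x_{k-1})/\eta .$$

Then $s_k=(x_k,v_k)$ satisfies

$$s_{k+1}=\gamma\,S\big(\psi(k)\psi^T(k)-\mu I\big)\big(s_k+\eta\,(0,\psi(k)e(k))\big). \tag{7}$$

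Let $\Phi_k$ be the transition matrix of the homogeneous part of (7) from time $0$ to time $k$. By the Furstenberg–Kesten theorem [10], $k^{-1}\log\|\Phi_k\|$ converges with probability 1 to $L=\lim k^{-1}E\log\|\Phi_k\|$. The number $-L$ is the rate at which the initial state is forgotten.

### 3.3. Convergence of the algorithms

Let $\lambda_*=\liminf_{\varepsilon\to0}\lambda_{\min}(G)>0$.

**THEOREM 2.** *Assume A1–A3. Fix $0<\alpha<4\lambda_*$ and $1/2<\sigma<3/4$, and run (\*\*) with*

$$\tau=\kappa^{-\sigma},\qquad p=\alpha\tau .$$

*There are $c,C>0$, depending also on $\alpha$ and $\sigma$, such that for small $\varepsilon$*

$$J(k)\le C\,\frac{\kappa^{\sigma}\log\kappa}{k}+\kappa^{-c}\quad\text{for all }k\ge1,$$

*and*

$$L=-\frac{\alpha\tau}{2}\big(1+O(\kappa^{-c})\big).$$

The proof has four steps:

- we estimate one step of (7) in the norm of Theorem 1;
- we show that the correlated first-order term has a negligible mean;
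- we deduce the formula for $L$;
- we add the effect of the noise.

**Proof of Theorem 2.** We have $\eta\asymp p\asymp\tau\asymp\varepsilon^\sigma$ and $\mu\to\alpha/4$. Let $\Pi$ be the orthogonal projection on $\mathcal E^\perp$, and put

$$\Sigma=E\xi\xi^T,\qquad \Lambda=\Pi(\Sigma-\mu I)\Pi .$$

Since $\Pi\Sigma\Pi=\Pi G\Pi$ and $\alpha<4\lambda_*$, we have $\Lambda\asymp I$ on $\mathcal E^\perp$.

Apply Theorem 1 with an $a$ such that $\sigma(1-a)>1/2$. For $Y$ outside its ball let $\|\cdot\|_Y$ be the Euclidean norm. Then $\varepsilon^C|s|\le\|s\|_Y\le\varepsilon^{-C}|s|$ and $|x|\le C\|s\|_Y$ for all $Y$. Put

$$\nu=(\eta\varepsilon^{-1/2})^{1/4},\qquad g=\nu\sqrt\eta,\qquad U_k=\|s_k\|^2_{Y(k)},\qquad V_k=\nu^2+U_k .$$

Both $\nu$ and $g$ are of the order of positive powers of $\varepsilon$, and $\eta\varepsilon^{-1/4}=g\nu$. Steps 1 and 2 also apply to the homogeneous recursion with $s_0\neq0$. In that case we take $V_k=U_k$ and omit $\nu^2$ from (10) below.

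Let $\ell=\lceil\varepsilon^{-\iota}\rceil$, where $\iota>0$ will be small. The symbol $\tilde O$ hides a constant and a power of $\ell$ whose exponent does not depend on $\iota$. Let $\Omega_k$ be the event

$$|u(i)|,\ |e(i)|,\ |\xi(i)|,\ \sqrt\varepsilon\,|Y(i)|\le\ell\qquad\text{for }k-\ell\le i\le k+1 .$$

By Lemma 2, $P(\Omega_k^c)$ is smaller than any power of $\varepsilon$. For small $\iota$, all indices of norms used below lie in the ball of Theorem 1 on $\Omega_k$.

*Step 1.* Suppress the argument $k$. Equation (7) can be written as

$$s_{k+1}=\gamma S_Y(s_k+\delta_k),\qquad \delta_k=\eta\big(0,\ \psi e-(\Delta(Y,\xi)+\Delta')x_k\big),$$

where

$$\Delta(Y,\xi)=Y\xi^T+\xi Y^T+\xi\xi^T-\Sigma,\qquad \Delta'=\Sigma-\mu I-\Lambda .$$

By (4), (5) and 1° of Theorem 1, on $\Omega_k$

$$\|\delta_k\|_Y=\tilde O(\eta\varepsilon^{-1/4})\big(1+U_k^{1/2}\big)=\tilde O(g)V_k^{1/2}. \tag{8}$$

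In the homogeneous case the summand $1$ is absent. Since $\Pi\Delta'\Pi=0$, the part of $\delta_k$ due to $\Delta'$ has norm $O(\eta M^{-1/2})V_k^{1/2}$.

Next,

$$Y(k+1)=RY+\zeta(k)+\tilde O(\sqrt\varepsilon),\qquad \zeta(k)=\sum_j\zeta_j(k)f_j .$$

Apply 3° of Theorem 1 at $RY$, and then 2°. The errors $m^{-2}$ and $\sqrt\varepsilon/m$ are at most $1/(Mm)$, and the cross term $g/m$ is at most $g^2+m^{-2}$. Using $\log t\le t-1$, we obtain on $\Omega_k$

$$\log\frac{V_{k+1}}{V_k}\le-p\frac{U_k}{V_k}+\beta Z_k-2\beta\,\Gamma(s_k,Y,\xi)+\tilde O(\varrho_k). \tag{9}$$

Here

$$Z_k=\frac{2\eta\,e(k)\langle s_k,(0,\psi)\rangle_Y+Q_{RY}(\zeta(k),S_Ys_k)}{V_k},\qquad \varrho_k=g^2+\frac{\eta}{\sqrt M}+\frac1{M\,m(Y(k))},$$

and

$$\Gamma(s,Y,\xi)=\frac{\eta\,\langle s,(0,\Delta(Y,\xi)x)\rangle_Y}{\nu^2+\|s\|_Y^2}. \tag{10}$$

Set $Z_k=0$ if $\sqrt\varepsilon|Y(k)|>\ell$. Then $Z_k$ is linear in $(u(k),e(k))$ with $\mathcal F_k$-measurable coefficients, so $EZ_k=0$.

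*Step 2.* The term $\Gamma$ is only $\tilde O(g)$, which is not small compared with $p$. We use the usual device of conditioning on an earlier time.

Let $k\ge\ell$. Starting from $(s_{k-\ell},Y(k-\ell))$, make $\ell$ steps of the deterministic map $(s,Y)\mapsto(\gamma S_Ys,RY)$. The result $(\bar s,\bar Y)$ is $\mathcal F_{k-\ell}$-measurable.

On $\Omega_k$ the true and the deterministic values of $Y$ differ by $\tilde O(1)$ throughout these steps. Their norms therefore agree up to a factor $1+\tilde O(1/m)$. Absorbing the difference of the two values of $Y$ into $\xi$, we see as in (8) that each true step differs from the deterministic map by $\tilde O(g)V^{1/2}$. Each deterministic step changes norms by a factor $1+O(p+M^{-2})$. For small $\iota$, summation over the $\ell$ steps gives

$$\|s_k-\bar s\|_{Y(k)}=\tilde O(g)V_k^{1/2}.$$

In (10) replace $s_k$ by $\bar s$, then the inner product by that of $\bar Y$, and finally $\Delta(Y(k),\xi)$ by $\Delta(\bar Y,\xi)$. The three errors are $\tilde O(g^2)$, $\tilde O(g/m)$ and, by (5), $\tilde O(\eta M^{-1/2})$. So on $\Omega_k$

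$$\Gamma(s_k,Y(k),\xi(k))=\Gamma(\bar s,\bar Y,\xi(k))+\tilde O(\varrho_k).$$

Set the first term on the right equal to zero if $\sqrt\varepsilon|Y(k-\ell)|>\ell$. It is linear in $\xi(k)$ and $\xi(k)\xi^T(k)-\Sigma$, with bounded $\mathcal F_{k-\ell}$-measurable coefficients. By Lemma 2 its mean is $O(e^{-c\ell})$.

This term, $Z_k$ and the positive part of $\log(V_{k+1}/V_k)$ are bounded by a polynomial in $1/\varepsilon$, $|\psi(k)|$, $|u(k)|$ and $|e(k)|$. Their contribution on $\Omega_k^c$ is thus smaller than any power of $\varepsilon$.

By 2° of Lemma 2, $E(1/m)\le C\sqrt\varepsilon\log(1/\varepsilon)$. Hence

$$E\varrho_k\le C\eta\left(\nu^2+\eta^{1/6}+\varepsilon^{1/2-2\sigma/3}\log(1/\varepsilon)\right).$$

As $1/2<\sigma<3/4$, the bracket is at most a positive power of $\varepsilon$. Fix $\iota$ so small that this remains true after multiplication by the hidden powers of $\ell$. In the first $\ell$ steps use simply $\Gamma=\tilde O(g)$. Summing the expectations of (9), we get

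$$E\log V_k-E\log V_0\le1+k\tau\kappa^{-c}-p\sum_{i<k}E\frac{U_i}{V_i}. \tag{11}$$

*Step 3.* In the homogeneous case $U_i/V_i=1$. Average (11) over $s_0$ on the Euclidean unit sphere. The average of $\log|\Phi_ks_0|$ is at least $\log\|\Phi_k\|-C$. Also $\log\gamma=-p/2+O(p^2)$ and $\det(\gamma^{-k}\Phi_k)=1$. Therefore

$$\log\|\gamma^{-k}\Phi_k\|\ge0,\qquad E\log\|\gamma^{-k}\Phi_k\|\le C\log\kappa+k\tau\kappa^{-c}.$$

This proves the formula for $L$. Markov's inequality also gives

$$P\big(\|\Phi_k\|>\gamma^{k/2}\big)\le C\frac{\log\kappa}{\tau k}+\kappa^{-c}. \tag{12}$$

*Step 4.* Apply (11) to (7) with $s_0=0$, so that $V_k\ge V_0$. Since $P(U_i>\nu^2)\le2E(U_i/V_i)$, the long-run average of $P(U_i>\nu^2)$ is at most $\kappa^{-c}$. For a given $k$ there is therefore a $j$ such that

$$P(U_j>\nu^2)+P(U_{j+k}>\nu^2)\le C\kappa^{-c}.$$

By stationarity, the solution $s^*$ of (7) started from zero at time $-j$ satisfies $\|s_0^*\|_{Y(0)}\le\nu$ and $\|s_k^*\|_{Y(k)}\le\nu$ with probability at least $1-C\kappa^{-c}$.

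The actual run has $|s_0|\le C$ and $s_k-s_k^*=\Phi_k(s_0-s_0^*)$. On the above event,

$$|x_k|\le C\nu+\varepsilon^{-C}\|\Phi_k\|.$$

If $\tau k$ exceeds a large multiple of $\log\kappa$, then (12) gives the bound on $J(k)$. Otherwise that bound is trivial. ■

**Remark.** If $d(k)$ replaces $d(k+1)$ in the second line of (\*\*), the one-step matrix has determinant $\beta^{N-1}(\beta+h|\psi|^2)$. For the tuning of Theorem 2 the mean of its logarithm is $(1+o(1))\,h\operatorname{tr}G>0$. That version is therefore unstable at these stepsizes, although it has the same ODE.

We now turn to the algorithm with no filtering.

**THEOREM 3.** *Assume A1–A3. There is $c>0$ such that, for small $\varepsilon$, algorithm (\*) has $J(k)\ge c$ for every $\tau>0$ and every $k\le c\kappa$.*

**Proof of Theorem 3.** Let $\Psi_k$ be the product of the matrices $I-\tau\psi(i)\psi^T(i)$, $i<k$. Comparing the runs started at $x_0$ and $-x_0$ gives

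$$J(k)\ge\tfrac12\sup_{|x_0|=1}E\min\{1,|\Psi_kx_0|^2\}. \tag{13}$$

We have $|R^iY|\asymp|Y|$ uniformly in $i$. By Lemma 2 we can choose $c_0>0$, and then $c_1\in(0,1/4)$, so that

$$P\Big(\inf_i|R^iY(0)|^2\ge\frac{4c_0}\varepsilon\Big)\ge\frac34,\qquad P\Big(\sup_i|R^iY(0)|^2\le\frac{c_0}{8\varepsilon}\Big)\ge3c_1 .$$

For $b\le1$, Doob's inequality for the martingales $\rho_j^{-i}Y_j(i)$ and the fourth moment of $\xi$ give

$$\varepsilon\,E\max_{i\le b/\varepsilon}|\psi(i)-R^iY(0)|^2\le Cb+o(1).$$

Take $b$ small and $k\le b/\varepsilon$. Then, with probability at least $1/2$, we have $|\psi(i)|^2\ge c_0/\varepsilon$ for all $i\le k$. With probability at least $2c_1$, we have $|\psi(i)|^2\le c_0/(2\varepsilon)$ for all $i\le k$. There are two cases.

1° $\tau\ge2\varepsilon/c_0$. On the first event $|\det\Psi_k|=\prod_i\big|1-\tau|\psi(i)|^2\big|\ge1$, so some column of $\Psi_k$ has length at least one. By (13), $J(k)\ge1/(4N)$.

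2° $\tau<2\varepsilon/c_0$. Take a unit vector $x_0\in\mathcal E^\perp$ and put $x_i=\Psi_ix_0$. On the second event $|x_{i+1}|^2\le|x_i|^2-\tau(\psi^T(i)x_i)^2$, so $\tau\sum_i(\psi^T(i)x_i)^2\le1$. Hence

$$|1-x_0^Tx_k|^2=\Big|\tau\sum_{i<k}\big(x_0^T\xi(i)\big)\big(\psi^T(i)x_i\big)\Big|^2\le\tau\sum_{i<k}|\xi(i)|^2 .$$

The right side has mean at most $Cb$. For small $b$ we obtain $P(|x_k|\ge1/2)\ge c_1$, and (13) completes the proof. ■

## 4. Comparison with independent samples

The ODE associated with (\*\*) depends on the data only through $G$. It is unchanged when the samples are made independent, but the acceleration is lost.

**THEOREM 4.** *Assume A1–A3 with Gaussian $(u,e)$. Feed (\*\*) with independent copies of the stationary pair $(\psi(k),y(k))$. There is $c>0$ such that, for small $\varepsilon$, $J(k)\ge c$ for all $\tau>0$, all $p\in(0,1]$ and all $k\le c\kappa/\log\kappa$.*

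Write $\lambda=\lambda_{\max}(G)$ and $|x|_G=(x^TGx)^{1/2}$. The following lemma is proved in the appendix. The use of such operators to prove growth of random products goes back to Furstenberg [9]; a quantitative version appears in [19].

**LEMMA 3.** *Let $\psi\sim N(0,G)$, $0\le\mu\le\lambda/2$ and $\omega=\eta\sqrt\lambda\le C_1$. The operator*

$$\mathcal T\varphi=E\big[\varphi\circ S(\psi\psi^T-\mu I)^{-1}\big]$$

*on $L^2(\mathbb R^{2N})$ satisfies $\|\mathcal T^k\|\le Ce^{-c\omega^2k}$, with $c$ and $C$ depending only on $C_1$.*

**Proof of Theorem 4.** The $\psi(j)$ and $e(j)$ are now all independent and Gaussian. A Gaussian polynomial $X$ of degree two satisfies $P(|X|\le t\|X\|_{L^2})\le C\sqrt t$ [7]. By (6), the component of $\sqrt\lambda\,x_{j+1}$ along the top eigenvector of $G$ is, given the past, such a polynomial. Its standard deviation is at least $h\lambda|x_j|_G$. Hence

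$$P\big(|x_{j+1}|_G\le t\,h\lambda|x_j|_G\ \big|\ \text{past}\big)\le C\sqrt t. \tag{14}$$

Let $1\le k\le b\kappa/\log\kappa$, where $b$ is small. We distinguish three cases.

1° $h\lambda\ge C_0$, with $C_0$ large. By (14), $E|x_{j+1}|_G^{-1/4}\le\frac12E|x_j|_G^{-1/4}$. Starting at the top eigenvector, we get $P(|x_k|\le1)\le2^{-k}$.

2° $k\min(\tau,hk)\le1/(6\lambda_{\min}(G))$. Start at a unit eigenvector $f$ for $\lambda_{\min}(G)$. Define, backwards from $c_k=f$ and $a_k=0$,

$$a_j=\beta a_{j+1}+hc_{j+1},\qquad K_j=a_j^T\psi(j),\qquad c_j=c_{j+1}-K_j\psi(j).$$

By (6), the quantity $c_j^Tx_j+(\beta/h)\,a_j^T(x_j-x_{j-1})$ increases by $K_je(j)$ at step $j$. Thus

$$f^Tx_k=c_0^Tf+\sum_{j<k}K_je(j).$$

Given the regressors, this is a Gaussian variable. It suffices to show that, with probability at least $1/2$, either $c_0^Tf\ge1/2$ or $\sum K_j^2\ge c$.

The vector $a_j$ depends only on the $\psi(i)$ with $i>j$. Put $\mathcal V=\sum|a_j|_G^2$. In reversed time the variables

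$$K_jf^T\psi(j)-\lambda_{\min}(G)\,a_j^Tf$$

are martingale differences, with conditional variances at most $2\lambda_{\min}(G)|a_j|_G^2$. By stopping and Doob's inequality, the probability that $\mathcal V\le\delta$ and some partial sum exceeds $1/4$ in modulus is at most $C\delta$. Fix $\delta$ so that this is at most $1/4$.

If no partial sum exceeds $1/4$ in modulus, backward induction gives $|a_j^Tf|\le\frac32\min(\tau,hk)$ and $|c_j^Tf-1|\le1/2$ for all $j$.

Finally, $\prod_je^{-tK_j^2}(1+2t|a_j|_G^2)^{1/2}$ has mean one for every $t>0$. Therefore

$$P\Big(\mathcal V>\delta,\ \sum K_j^2\le1/t\Big)\le3(2t\delta)^{-1/2}\le1/4$$

for a large constant $t$. This settles the case.

3° Neither 1° nor 2° holds. Then

$$\min(\tau\lambda,\ h\lambda k)\ge(c/b)\log\kappa,\qquad h\ge\kappa^{-2}.$$

In particular $p=h/\tau=o(h\lambda)=o(1)$ and $\mu\le p/\tau=o(\lambda)$. So (7) and Lemma 3 apply, with $\omega^2\asymp h\lambda$.

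Choose $x_0$ uniformly in the unit ball, and let $e'=e(0)-\psi^T(0)x_0$. Given $x_0$, the pair $(\psi(0),e')$ has a bounded density. The state $s_1$ is a linear image of $(x_0,\psi(0)e')$, with Jacobian at least $\kappa^{-C}$. The event $1/\kappa\le|e'|\le\kappa$ has probability $1-o(1)$. Restricted to it, the law of $s_1$ therefore has a density $\varphi$ with $\|\varphi\|_2\le\kappa^C$.

Given $s_1$ and the regressors, the later noise adds a centred Gaussian vector to $s_k$. Let $s_k'$ be the state obtained without it. For a ball $B_0$ of radius $\kappa^5$ about zero, the Cauchy–Schwarz inequality and Lemma 3 give

$$P(s_k'\in B_0)\le o(1)+\|\mathcal T^{k-1}\varphi\|_2\operatorname{vol}(\gamma^{-k}B_0)^{1/2}\le o(1)+\kappa^C\gamma^{-Nk}e^{-c\omega^2k}.$$

This tends to zero if $b$ is small, because $p=o(\omega^2)$. If $s_k'\notin B_0$, at most one of two opposite values of the added vector brings it into $B_0$. By symmetry of the noise, $P(s_k\in B_0)\le1/2+o(1)$.

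If $|x_k|\le1$ and $s_k\notin B_0$, then $|x_{k-1}|>\kappa^3$. By (14) this has probability $o(1)$. Hence $P(|x_k|\le1)\le1/2+o(1)$, which completes the proof. ■

## 5. Conclusions

Under A1–A3, filtering reduces the identification time from at least order $\kappa$ to $\kappa^{1/2+\delta}$, without batches or matrix gains. Theorem 4 shows that the time ordering of the samples is essential for this.

Theorem 2 also gives a rule for choosing the coefficients in advance: take $\alpha$ slightly below $4\lambda_*$ and $\tau=\kappa^{-\sigma}$ with $\sigma$ slightly above $1/2$. The resulting rate $\alpha\tau/2$ is the one predicted by the ODE of [11], although $\tau\lambda_{\max}(G)\to\infty$. For that ODE, $\alpha=4\lambda_{\min}(G)$ is optimal.

Our upper bounds hold in probability and with probability 1; no mean-square bound is claimed. Multiple poles on the circle and dampings of different orders are not covered. The exponent $1/2$ is the best possible for (\*\*) with exact gradients, but we have not proved a matching lower bound for time-ordered samples.

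## Appendix

**Proof of Lemma 1.** The substitution $(Y,v)\mapsto(\eta Y,\eta v)$ reduces the statement to $\eta=1$. The Poisson bracket

$$[P,P']=\nabla_vP\cdot\nabla_xP'-\nabla_xP\cdot\nabla_vP'$$

maps $\mathcal P_i\times\mathcal P_j$ into $\mathcal P_{i+j+1}$, because $\nabla_xq_j=Y_jf_j$. Discarding the degrees $i\ge K$ therefore gives a nilpotent Lie algebra. It is a group under the Baker–Campbell–Hausdorff product $*$, and $e^{\operatorname{ad}P}e^{\operatorname{ad}P'}=e^{\operatorname{ad}(P*P')}$ [1].

On $\mathcal E^2$, the map $S_Y$ is the time-one flow of $\frac12(\sum q_j)^2$ followed by that of $\frac12|v|^2$. Both functions belong to $\mathcal P_0$. Let $\mathsf R$ denote the substitution $Y\mapsto RY$. Then the operation $P_Y\mapsto P_{RY}\circ S_Y$ is

$$e^{\operatorname{ad}W}\mathsf R,\qquad W=\tfrac12\Big(\sum q_j\Big)^2*\tfrac12|v|^2 .$$

The automorphism $\mathsf R$ multiplies $Y_j$ and $q_j$ by $z_j$, so it is diagonal on monomials. Hence each $\mathcal P_i$ is the direct sum of the kernel and the range of $\mathsf R-1$.

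For $X_i\in\mathcal P_i$, replacing $W$ by $(-X_i)*W*\mathsf RX_i$ leaves the lower degrees unchanged and adds $(\mathsf R-1)X_i$ in degree $i$. Doing this for $i=0,\dots,K-1$, we find $X$ such that

$$Z=(-X)*W*\mathsf RX$$

is fixed by $\mathsf R$. Since the $z_j$ are distinct, $q_iq_j$ is fixed by $\mathsf R$ only when $q_i=\bar q_j$. The part of $Z$ of degree zero is thus $\frac12(|v|^2+|q|^2)$.

Put $H=2e^{\operatorname{ad}X}Z$. In the truncated algebra,

$$e^{\operatorname{ad}W}\mathsf RH=2e^{\operatorname{ad}X}e^{\operatorname{ad}Z}Z=H .$$

So $H_{RY}\circ S_Y-H_Y$ is a finite sum of elements of spaces $\mathcal P_i$ with $i\ge K$, which gives the estimate. The construction uses finitely many brackets and divisions by fixed nonzero numbers $z_1^{n_1}\cdots z_r^{n_r}-1$. All coefficients are therefore uniformly bounded. ■

**Proof of Lemma 3.** Let $\mathcal U$ be the unitary operator induced by $\bar S=S(G-\mu I)$. Take the Fourier transform in $v$, with dual variable $z$. Then $\mathcal T=\mathcal U\chi$, where $\chi$ is multiplication by

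$$\chi(x,z)=E\exp\big(i\eta\,z^T(\psi\psi^T-G)x\big).$$

Put $t=\eta|x|_G|z|_G$. The random phase has the law of $t_+(g_1^2-1)-t_-(g_2^2-1)$, where $g_1,g_2$ are independent standard Gaussian variables, $t_\pm\ge0$ and $t_++t_-=t$. Hence

$$1-|\chi|^2\ge c\min(1,t^2),\qquad |1-\chi|\le C\min(1,t). \tag{15}$$

Let the index 1 refer to the top eigenvector of $G$. Let $\mathcal W_a$ be the unitary operator induced by the shear $v_1\mapsto v_1+a\eta\lambda x_1$. Its Fourier multiplier differs from 1 by at most $(2+|a|)\min(1,t)$.

Take $n_0=2$ if $\omega>1/10$, and $n_0=3\lfloor1/(10\omega)\rfloor$ otherwise. For $\|\varphi\|=1$ put

$$\varphi_i=\mathcal T^i\varphi,\qquad \delta_i^2=\|\varphi_i\|^2-\|\varphi_{i+1}\|^2,\qquad \delta^2=n_0\big(1-\|\varphi_{n_0}\|^2\big).$$

Then $\sum_{i<n_0}\delta_i\le\delta$. By (15), for $i<n_0$,

$$\|\varphi_i-\mathcal U^i\varphi\|\le C\delta,\qquad \|\mathcal W_a\varphi_i-\varphi_i\|\le C(1+|a|)\delta_i .$$

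Choose $i$ in the first third and $i'$ in the last third of $\{0,\dots,n_0-1\}$ with $\delta_i,\delta_{i'}\le3\delta/n_0$. For $n_0=2$ take $i=0$ and $i'=1$. If $a=O(n_0)$, both $\mathcal U^{-i}\mathcal W_a\mathcal U^i$ and $\mathcal U^{-i'}\mathcal W_a\mathcal U^{i'}$ move $\varphi$ by $O(\delta)$.

These operators come from two shears of the $(x_1,v_1)$ plane. Let $j=i'-i$, and let $\mathbf v$ be the unit vector of the $v_1$ axis. In the basis $\bar S^{-i}\mathbf v$, $\bar S^{-i'}\mathbf v$, the shears are upper and lower triangular, with off-diagonal entries $\mp a\,\eta\lambda(\bar S^j)_{12}$.

For $j=1$ we have $\eta\lambda(\bar S^j)_{12}=\omega^2$. For $\omega\le1/10$ it equals $\omega^2\sin(j\vartheta)/\sin\vartheta\ge\omega^2j/2$, where $2\cos\vartheta=2-\eta^2(\lambda-\mu)$. In both cases it is at least $c/n_0$.

So, in the coordinates $(X,X')$ of this basis, the probability measure with density $|\varphi|^2$ is invariant up to $O(\delta)$ in total variation under the maps $X\mapsto X\pm2X'$ and $X'\mapsto X'\pm2X$. The set $\{|X|<|X'|\}$ and its two images under the first pair of maps are disjoint. Its measure is therefore at most $1/3+O(\delta)$. The same holds for $\{|X'|<|X|\}$. The two measures add up to one, so $\delta\ge c$.

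We have shown that $\|\mathcal T^{n_0}\|^2\le1-c/n_0$. Since $\|\mathcal T\|\le1$ and $n_0\asymp1/\omega$, the lemma follows. ■
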